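# Testing for Essential Heterogeneity beyond Overidentification

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a binary treatment, the only testable implication of no essential heterogeneity is that the mean outcome is affine in the propensity score. We determine what replaces this result when there are several treatments, and both the utilities and the distribution of preferences are unknown. With three treatments, the locally sharp implication is the affine restriction together with one explicit sign condition, apart from the boundary of that condition. With four or more, the null implies further equalities. The additional content changes the sample size that a test needs. If the instrument moves the propensity scores by $\delta$, every test for a binary treatment needs at least order $\delta^{-4}$ observations. With three or more treatments and one binary covariate, order $\delta^{-2}$ is necessary and sufficient against almost every alternative, even in a just-identified design.

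**Keywords:** Marginal treatment effects; Multivalued treatments; Sharp testable implications; Judge designs; Limited support

## 1 Introduction

Instrumental variables (IV) estimates can be read as average treatment effects when individuals do not select on their unobserved gains, that is, when there is no essential heterogeneity (Heckman, Urzua and Vytlacil, 2006). The assumption matters most when there are several treatments. Without it, two-stage least squares need not recover even a local effect, because each coefficient mixes effects from different margins (Kirkeboen, Leuven and Mogstad, 2016; Bhuller and Sigstad, 2024).

The standard test asks whether the mean outcome is affine in the propensity score (Heckman, Schmierer and Urzua, 2010). This is an overidentifying restriction. Li, Mao and Song (2026) prove that, for a binary treatment, nothing else can be tested. We ask what can be tested when there are more than two treatments. We use the additive random utility model with unknown utilities and an unknown distribution of preferences. No instrument is assumed to be specific to a treatment, so the setting covers judge designs.

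Our first contribution is to show that the answer has three cases. With two treatments the affine restriction is sharp. With three, fix the share of one treatment, shift share between the other two, and record how the mean outcome under the fixed treatment changes. Do this for each treatment in cyclic order. Under the null, the three changes cannot all have the same strict sign. Theorem 2.1 refines this rule using the outcome distribution and proves the converse: if the refined rule holds strictly and the affine restriction holds, then a model without essential heterogeneity reproduces the entire distribution of the data near the given instrument value. With four or more treatments, Theorem 2.2 shows that the null implies additional equalities.

Our second contribution concerns power. Instruments often move the propensity score over a short range, as in the application of Li, Mao and Song. If the range has width $\delta$, the IV estimator is consistent once $n\delta^2\to\infty$. The affine restriction concerns curvature, and no test of it has power when $n\delta^4\to0$. For a binary treatment the same holds for every test of the null. Theorem 3.1 gives a linear feasibility problem that, apart from a boundary case, separates the alternatives detectable at order $\delta^{-2}$ from those requiring at least $\delta^{-4}$. With three or more treatments and a binary covariate, almost every alternative is of the first kind (Proposition 3.1).

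The main obstacle is that the utility index is not identified. A refutation must rule out every index, and a sharpness proof must construct a new one. For three treatments the new index has to solve a hyperbolic partial differential equation while keeping the joint density of preferences and outcomes nonnegative at every outcome value. We find a family of solutions along which all these densities increase together.

**Related literature:** Margin-specific effects are identified when instruments are specific to treatments or thresholds are known (Heckman, Urzua and Vytlacil, 2008; Lee and Salanié, 2018; Mountjoy, 2022; Tsuda, 2022). They can then be compared directly, and we claim no novelty for that comparison. Humphries et al. (2025) derive the bias of two-stage least squares in a three-treatment judge design. They also check models of judge behavior by examining the composition of one treatment group while its share is held fixed. Our sign rule applies this kind of comparison to outcomes. Brinch, Mogstad and Wiswall (2017) obtain a test with a binary instrument by restricting functional form.

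We use the symmetry of choice probabilities (Daly and Zachary, 1978; McFadden, 1981), which Allen and Rehbeck (2019) also use for identification. Proposition 2.1 adds outcomes to the classical conditions for compatibility with random utility; see Koning and Ridder (2003). Its inequalities generalize those tested by Kitagawa (2015). The equation for the index is the entropy equation for conservation laws (Godunov, 1961; Friedrichs and Lax, 1971). It is classical that this equation has many solutions in dimension two and is overdetermined in higher dimensions (Lax, 1971). The drifting designs of Section 3 follow the weak-instrument literature (Staiger and Stock, 1997).

**Organization of the paper:** Section 2 derives the testable restrictions. Section 3 gives the test and the sample size bounds. Section 4 works through an example, and Section 5 concludes. Proofs are in Supplement S1.

## 2 Testing Framework

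### 2.1 The MTE Model with Multiple Treatments

The treatments are $\mathcal D=\{0,\dots,K\}$, and the instrument $Z$ takes values in an open subset of $\mathbb R^K$. In a judge design, $Z$ can be the judge's vector of treatment rates. We observe $Y=Y(D)$, where
$$
D=\arg\max_{d\in\mathcal D}\{v_d(Z)-U_d\},\qquad v_0=U_0=0. \tag{2.1}
$$
Covariates are held fixed until Section 3. Smooth means infinitely differentiable.

**Assumption 2.1 (Random Assignment and Selection).** *The vector $(Y(0),\dots,Y(K),U)$ is independent of $Z$. Each $Y(d)$ is integrable, and $U=(U_1,\dots,U_K)$ has a density. The index $v=(v_1,\dots,v_K)$ is smooth with nonsingular Jacobian.*

A *structure* is an index and a law of $(Y(0),\dots,Y(K),U)$ satisfying this assumption. The null hypothesis is that the marginal treatment effects (MTEs) are constant:
$$
H_0:\quad \mathbb E[Y(d)-Y(0)\mid U]=\tau_d\quad\text{a.s., for constants }\tau_d,\ d\in\mathcal D. \tag{2.2}
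$$

The observed law consists of the measures $q_d(dy\mid z)=\Pr(Y\in dy,D=d\mid Z=z)$. Their masses are the propensity scores $P_d(z)$, and their first moments are $Q_d(z)=\mathbb E[Y\mathbf 1\{D=d\}\mid Z=z]$. The affine restriction is
$$
\mathbb E[Y\mid Z]=a+\sum_d\tau_dP_d(Z)\quad\text{for some constants }a,\tau_1,\dots,\tau_K,\text{ with }\tau_0=0. \tag{2.3}
$$
We study the law near a point $z^\circ$ and write $q_d^\circ=q_d(\cdot\mid z^\circ)$.

**Assumption 2.2 (Regular Law).** *Near $z^\circ$, the map $P=(P_1,\dots,P_K)$ has nonsingular Jacobian, and $q_d(dy\mid z)=g_d(y,z)\,q_d^\circ(dy)$. The function $g_d$ is smooth in $z$, and it and each of its $z$-derivatives are bounded in $(y,z)$. Each $q_d^\circ$ has a finite first moment.*

The condition on $g_d$ holds, for example, when $Y$ takes finitely many values with smooth positive probabilities.

Given an index $v$, let $\partial_k$ denote differentiation with respect to the utility of treatment $k$. Explicitly, let $e_1,\dots,e_K$ be the unit vectors of $\mathbb R^K$, let $e_0=-\sum_{k\ge1}e_k$, and set $\partial_kF=\nabla F\,(\nabla v)^{-1}e_k$. Note that $\sum_{k\in\mathcal D}\partial_k=0$. For $j\ne k$ define
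$$
n_{jk}=-\partial_kq_j,\qquad s_{jk}=-\partial_kP_j,\qquad \Delta_{jk}=\frac{\partial_jQ_k-\partial_kQ_j}{s_{jk}}.
$$
The measure $n_{jk}$ describes the outcomes of those who leave $j$ when $k$ becomes more attractive. Its mass $s_{jk}$ is the weight of that margin. When $s_{jk}>0$, the margin-specific effect $\Delta_{jk}$ is the mean of $Y(j)-Y(k)$ on the margin. These objects depend on the unknown index.

By contrast, the *local IV estimand* $\tau^\circ$ is observed. It is the unique vector with $\tau_0^\circ=0$ and $\sum_d\nabla Q_d=\sum_d\tau_d^\circ\nabla P_d$ at $z^\circ$.

### 2.2 From the Null to Testable Restrictions

We first take a candidate index as given. Write $\partial_I=\prod_{k\in I}\partial_k$ and $R_d=Q_d-\tau_dP_d$, and consider the conditions
$$
(-1)^{|I|}\partial_Iq_j\ge0\quad\text{for all }j\text{ and all }I\subseteq\mathcal D\setminus\{j\}, \tag{2.4}
$$
$$
\partial_kP_j=\partial_jP_k\quad\text{for all }j,k\in\mathcal D, \tag{2.5}
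$$
$$
\partial_kR_j=\partial_jR_k\quad\text{for all }j,k\in\mathcal D. \tag{2.6}
$$

**Proposition 2.1.** *Suppose Assumption 2.2 holds, and let $v$ be smooth with nonsingular Jacobian.*

*(i) Some structure with index $v$ generates the law near $z^\circ$ if and only if (2.4) and (2.5) hold near $z^\circ$.*

*(ii) The structure can be chosen to satisfy $H_0$ with effects $\tau$ if and only if (2.6) also holds near $z^\circ$.*

Condition (2.6) says that $\Delta_{jk}=\tau_j-\tau_k$ on every margin with positive weight. Summing it over $j$ shows that $\sum_jR_j$ is constant, which is (2.3). The affine restriction therefore retains only $K$ of the $K(K+1)/2$ equations. Nothing is lost when $K=1$. For $K\ge2$, the question is how much of the remainder can be tested when $v$ is unknown.

Let $K=2$ and read treatment labels modulo 3. By Assumption 2.2 we may use $p=P(z)$ as the instrument, with $p^\circ=P(z^\circ)$. Let $L_d$ be the derivative in the direction that raises $p_{d+1}$ and lowers $p_{d-1}$ at unit speed, holding $p_d$ fixed. At $p^\circ$, define
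$$
\kappa_d=L_dQ_d=p_d\,L_d\,\mathbb E[Y\mid D=d,P=p].
$$

Write $s_d$ for the weight of the margin that does not involve $d$. Let $\mathcal S$ be the set of nonnegative vectors $s=(s_0,s_1,s_2)$ with sum one such that, at $p^\circ$,
$$
(s_{k+1}L_{k+1}-s_{k-1}L_{k-1})\,q_j\ge0\qquad\text{for all }j\ne k. \tag{2.7}
$$
The measure in (2.7) is the $n_{jk}$ implied by the weights $s$. For each $k$, (2.7) confines the ratio $s_{k+1}/s_{k-1}$ to an interval. Hence $\mathcal S$ is an observable convex polygon with at most six sides.

Call $s\in\mathcal S$ *strict* if each measure in (2.7) is at least $\epsilon q_j^\circ$ for some $\epsilon>0$. For a finite-valued outcome, the true normalized weights are strict whenever every outcome value occurs on every margin. Finally, set
$$
\underline c=\min_{s\in\mathcal S}s\cdot\kappa,\qquad \overline c=\max_{s\in\mathcal S}s\cdot\kappa .
$$

**Theorem 2.1 (Three treatments).** *Let $K=2$ and suppose Assumption 2.2 holds.*

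*(i) (Necessity.) If a structure satisfying $H_0$ generates the law near $z^\circ$, then (2.3) holds near $z^\circ$, the set $\mathcal S$ is nonempty, and*
$$
\underline c\le0\le\overline c. \tag{2.8}
$$
*In particular, $\kappa_0,\kappa_1,\kappa_2$ are neither all positive nor all negative.*

*(ii) (Sharpness.) Suppose that $\mathcal S$ contains a strict vector, that (2.3) holds near $z^\circ$, and that $\underline c<0<\overline c$. Then some structure satisfying $H_0$ generates the observed law of $(Y,D)$ given $Z=z$ for every $z$ in a neighborhood of $z^\circ$.*

Part (ii) covers the whole distribution. Away from the boundary of (2.8), no other moment of the outcome and no higher derivative gives a further local restriction. The sign rule in part (i) needs only smoothness of $P$ and $Q$ and nonsingularity of $\nabla P$, so it also applies to outcomes that violate the bound on $g_d$.

The same quantities measure the bias of IV.

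**Corollary 2.1.** *Let $K=2$ and suppose Assumption 2.2 holds. In any structure that generates the law and has positive weights at $z^\circ$, the normalized weights $s$ lie in $\mathcal S$, and*
$$
\Delta_{d+1,d}=\tau^\circ_{d+1}-\tau^\circ_d+\frac{s\cdot\kappa}{s_{d-1}},\qquad d=0,1,2. \tag{2.9}
$$
*Conversely, every strict $s\in\mathcal S$ arises from a structure that generates the law near $z^\circ$. If all $\kappa_d$ are positive, (2.9) implies*
$$
\Delta_{10}+\Delta_{21}+\Delta_{02}\ \ge\ \big(\sqrt{\kappa_0}+\sqrt{\kappa_1}+\sqrt{\kappa_2}\big)^2. \tag{2.10}
$$

The left side of (2.10) is zero under $H_0$. It is the gain in outcomes from moving one marginal individual from 0 to 1, one from 1 to 2, and one from 2 to 0. A violation of the sign rule therefore reveals a reallocation that raises mean outcomes without changing any treatment share.

With more treatments, inequalities no longer suffice.

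**Theorem 2.2 (Four or more treatments).** *Let $K\ge3$ and suppose Assumption 2.2 holds.*

*(i) There is a nonzero polynomial $\Phi$, depending only on $K$, in the derivatives of orders 1 to 5 of $p\mapsto(R_1,\dots,R_K)$ at $p^\circ$, that vanishes for every structure satisfying $H_0$. Here $R$ uses the coefficients in (2.3).*

*(ii) Suppose that a structure generates the law, that (2.3) holds, and that no $q_d^\circ$ is concentrated at a point. Suppose also that each measure in (2.4) is at least $\epsilon q_j^\circ$ at $z^\circ$, for some $\epsilon>0$. Then there is a family of laws $q^t$, affine in $t$ with $q^0=q$, with the following property for all small $t\ne0$. The law $q^t$ satisfies (2.3) and is generated near $z^\circ$ by a structure, but no structure satisfying $H_0$ generates it on any neighborhood of $z^\circ$.*

**Remark 2.1 (Bounded outcomes).** As in the sharpness result of Li, Mao and Song, potential outcomes that are never observed may take any real value. Known bounds on them would give additional inequalities, which we do not use here or in Section 3.

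## 3 Testing Procedure

### 3.1 A First-Order Test Statistic

We now allow a covariate $X\in\{1,\dots,G\}$, independent of $Z$, with $G=1$ permitted. Assumption 2.1 holds in each cell with a common index $v$. The law of preferences and outcomes may depend on $X$ in any way, and so may the effects $\tau^x$ under $H_0$. Any additive effect of $X$ on utilities is absorbed in $U$. Put $q_d^x(dy\mid z)=\Pr(Y\in dy,D=d,X=x\mid Z=z)$, and define $P_d^x$, $Q_d^x$ and $R_d^x$ accordingly.

We observe $n$ independent draws with
$$
Z=z^\circ+\delta\zeta,\qquad \mathbb E\zeta=0,\qquad\mathbb E\zeta\zeta^\top=I_K,
$$
where $z^\circ$ and $\delta$ are known and $\zeta$ has a fixed law with bounded support. The law of $\zeta$ may be continuous. It may also have only $K+1$ support points. The design is then just identified, and for small $\delta$ the affine restriction holds automatically.

**Assumption 3.1 (Bounded Curvature).** *Assumption 2.2 holds in each cell. On a ball around $z^\circ$ containing the support of $Z$, each $q_d^x(\cdot\mid z)$ is supported on $[-1,1]$, and for every measurable $h$ with $|h|\le1$ the Hessian of $z\mapsto\int h\,dq_d^x(\cdot\mid z)$ has norm at most a known $M$.*

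In a discrete design, this assumption restricts the response to instrument values between the support points.

Let $\theta=(\nabla q_d^x(\cdot\mid z^\circ))_{d,x}$ be the array of first derivatives. For a $K\times K$ matrix $B$, a candidate for $(\nabla v)^{-1}$, write $\partial_k^BF=\nabla F(z^\circ)Be_k$. Consider the system
$$
-\partial_k^Bq_j^x\ge0,\qquad \partial_k^BP_j^x=\partial_j^BP_k^x,\qquad \partial_k^BR_j^x=\partial_j^BR_k^x\qquad(j\ne k,\text{ all }x), \tag{3.1}
$$
with unknowns $B$ and $(\tau^x)$. Lemma S.2 shows that $\tau^x$ can be set to the local IV estimand of cell $x$. The system is then linear in $B$. For $K=2$ and $G=1$, it has a solution with $B\neq0$ exactly when (2.8) holds.

Let $\mathcal F$ be the set of arrays of $\mathbb R^K$-valued measures on $[-1,1]$ for which (3.1) has a solution with $B\ne0$. We measure distance by
$$
\|\theta\|^2=\sum_{d,x}\Big\{\Big|\int d\theta_d^x\Big|^2+\Big|\int y\,d\theta_d^x\Big|^2+\frac12\int_{-1}^1\big|\theta_d^x([-1,a])\big|^2da\Big\}.
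$$

**Algorithm 3.1.** *Input:* the data, the bound $M$, and the level $\alpha$.

1. Compute $\hat\theta_d^x(\cdot)=(n\delta)^{-1}\sum_i\zeta_i\mathbf 1\{Y_i\in\cdot\,,D_i=d,X_i=x\}$.
2. Compute $T_n=\inf_{\theta'\in\mathcal F}\|\hat\theta-\theta'\|$.
3. Reject $H_0$ if
$$
T_n>\sqrt{\frac{3K}{\alpha n\delta^2}}+\frac{M\delta}{2}\,\mathbb E|\zeta|^3\sqrt{3G(K+1)}.
$$

### 3.2 The Sample Size Needed for Detection

Call a test *valid* if it rejects with probability at most $\alpha$ under every structure satisfying $H_0$ and Assumption 3.1. A sequence of tests has *no power* against a structure if the limit superior of its rejection probability is at most $\alpha$.

**Theorem 3.1.** *Algorithm 3.1 is valid for every $n$ and $\delta$. Fix a structure satisfying Assumption 3.1, and let $\delta=\delta_n\to0$.*

*(i) If (3.1) has no solution with $B\ne0$, then the power of Algorithm 3.1 tends to one whenever $n\delta^2\to\infty$.*

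*(ii) If $n\delta^2\to0$, then no valid test has power.*

*(iii) If (3.1) has a solution with $B$ nonsingular, then no valid test has power when $n\delta^4\to0$. This is always the case for a binary treatment.*

*(iv) For any $K$, suppose a test has level $\alpha$ under every structure that satisfies Assumption 3.1 and, in each cell, the affine restriction. Then it has no power when $n\delta^4\to0$.*

Parts (i) and (iii) leave out only the case in which nonzero solutions exist and all are singular. For $K=2$ and $G=1$, that case requires some $\kappa_d=0$.

To describe how often part (i) applies, let $\mu_{jk}^x=-\partial_kQ_j^x/s_{jk}^x$ be the mean of $Y(j)$ on the margin between $j$ and $k$ in cell $x$.

**Proposition 3.1.** *Let $K\ge2$ and $G\ge2$. For Lebesgue-almost every value of the weights $(s_{jk}^x)_{j<k}$ and the margin means $(\mu_{jk}^x)_{j\ne k}$ at $z^\circ$, system (3.1) has no solution with $B\ne0$.*

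For three treatments and two cells, the equalities in (3.1) reduce to one determinant. With $R^x=(R_1^x,R_2^x)$ formed from the local IV estimand, the null implies
$$
\det\big[\operatorname{vec}\nabla P^1,\ \operatorname{vec}\nabla P^2,\ \operatorname{vec}\nabla R^1,\ \operatorname{vec}\nabla R^2\big]=0,
$$
because all four matrices lie in the hyperplane $\{F:FB\text{ is symmetric}\}$.

**Remark 3.1 (The two tests are complements).** If individuals maximize $Y(d)+v_d(Z)$, as in the extended Roy model, then $\Delta_{jk}=v_k-v_j$. System (3.1) is then solvable at the true index, and detection requires at least order $\delta^{-4}$ observations. Algorithm 3.1 should be used alongside a test of (2.3).

## 4 An Illustration

Let $(\pi_0,\pi_1,\pi_2)$ be uniform on the unit simplex, and set $U_d=\log(\pi_d/\pi_0)$ and $v(z)=z$. The choice probabilities are multinomial logit, so $s_{jk}=p_jp_k$. Let the outcomes be binary, with
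$$
\Pr(Y(d)=1\mid\pi)=\tfrac12+\lambda(\pi_{d+1}-\pi_{d-1})+\beta\cdot\pi,\qquad|\lambda|+\max_d|\beta_d|<\tfrac12 .
$$
The vector $\beta$ governs selection on levels, and $\lambda$ governs selection on gains. All average treatment effects are zero, and $H_0$ holds only if $\lambda=0$.

Writing $\pi$ as normalized independent exponentials gives $\mathbb E[\pi_k\mid D=d,Z]=(p_k+\mathbf 1\{k\ne d\})/3$. It follows that $\mathbb E[Y\mid Z]$ is constant on $\mathbb R^2$, and that
$$
\kappa_d=\tfrac13p_d(2\lambda+\beta_{d+1}-\beta_{d-1}),\qquad\Delta_{d+1,d}=2\lambda p_{d-1}.
$$
The affine restriction thus holds exactly for every $\lambda$, even with full support.

If $\beta=0$, the sign rule fails for every $\lambda\ne0$, and Algorithm 3.1 detects this from three instrument values without covariates. For example, take $\lambda=0.3$ and equal shares. Each of the three moves around the cycle raises the success probability by 20 percentage points, the IV estimand is zero, and (2.10) holds with equality.

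Now let $\beta$ be nonconstant. At $\lambda=0$ the true weights are strict, $s\cdot\kappa=0$ and $\kappa\ne0$. Strictness is an open condition, so there are strict vectors on both sides of the line $s\cdot\kappa=0$, and they persist for small $\lambda$. By Theorem 2.1(ii), no test can detect such a $\lambda$ from a small enough neighborhood of $z^\circ$. Without covariates, selection on levels can conceal selection on gains.

## 5 Conclusion

The affine restriction exhausts the content of no essential heterogeneity only for a binary treatment. With three treatments, one sign condition completes it locally, and with more treatments further equalities appear. Part of the additional content involves only first derivatives. Essential heterogeneity can therefore be detected without overidentification, at the same order of sample size that IV estimation requires.

Three questions remain open. Our sharpness results are local, and a large support may impose further restrictions. For four or more treatments, we have characterized the null for a given index and shown that additional equalities survive when the index is unknown, but we have not listed them all. Finally, the critical value in Algorithm 3.1 attains the optimal order but is conservative.

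## S1 Proofs

### S1.1 Proofs for Section 2

**Proof of Proposition 2.1.** We regard the observables as functions of the utility vector $w\in\mathbb R^{K+1}$ that depend only on differences of its coordinates. Then $\partial_k=\partial/\partial w_k$ for every $k\in\mathcal D$.

*Necessity.* For a Borel set $E$,
$$
q_j(E)=\Pr\big(Y(j)\in E,\ U_j-U_k\le w_j-w_k\text{ for all }k\ne j\big).
$$
This is the distribution function of a finite measure in the variables $t_k=w_j-w_k$, and $\partial/\partial t_k=-\partial_k$. Its mixed derivatives in distinct variables are nonnegative, which is (2.4).

For an integrable $\omega(U)$, put
$$
\Psi_\omega(w)=\mathbb E\Big[\omega(U)\big\{\max_d(w_d-U_d)-\max_d(-U_d)\big\}\Big].
$$
Ties have probability zero, so dominated convergence gives $\partial_d\Psi_\omega=\mathbb E[\omega(U)\mathbf 1\{d\text{ is chosen at }w\}]$. For $\omega=1$ this is $P_d$. Under $H_0$, for $\omega=\mathbb E[Y(0)\mid U]$ it is $R_d$. These functions are smooth, so equality of mixed partial derivatives gives (2.5) and (2.6).

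*Sufficiency.* We construct the structure in three steps.

*Step 1: A simplex of types.* Shift $v$ so that $v(z^\circ)=0$, and read labels modulo $K+1$. For a small $\rho>0$, put $x_d(w)=\rho-(w_d-w_{d+1})$ and
$$
V=\{w:w_0=0,\ x_d(w)\ge0\text{ for all }d\}.
$$
Since $\sum_dx_d=(K+1)\rho$, the set $V$ is a simplex with $0$ in its interior. Choose $\rho$ so that the assumed conditions hold on a neighborhood of $V$.

For nonempty $I\subseteq\mathcal D$, let $V_I$ be the face on which $x_d>0$ exactly for $d\in I$. Give it Lebesgue measure in the coordinates $(u_j-u_k)_{k\in I\setminus\{j\}}$. This measure does not depend on the choice of $j\in I$. A vertex has mass one.

Let $w$ be interior to $V$. A type $u\in V_I$ never chooses $i\notin I$ at $w$, because $w_i-w_{i+1}<\rho=u_i-u_{i+1}$. Ties within $I$ occur on a null subset of $V_I$. Let $C_j(w)$ be the set of types that choose $j$.

*Step 2: An integral identity.* For smooth $F$, interior $w$ and each $j$,
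$$
F(w)=\sum_{I\ni j}\int_{V_I\cap C_j(w)}(-1)^{|I|-1}\partial_{I\setminus\{j\}}F(u)\,du. \tag{S.1}
$$
By cyclic symmetry it suffices to take $j=0$. Use the coordinates $y_k=\sum_{d=k}^Kx_d=(K+1-k)\rho+w_0-w_k$ for $1\le k\le K$, and put $y_{K+1}=0$. Then
$$
V=\{(K+1)\rho\ge y_1\ge\dots\ge y_K\ge0\},\qquad\partial/\partial y_k=-\partial_k .
$$
A type with coordinates $y'$ prefers $0$ to $k$ exactly when $y'_k<y_k$.

Apply the fundamental theorem of calculus in coordinate $K$, from $0$ to $y_K$. In each resulting term, apply it in coordinate $K-1$, from $y'_K$ to $y_{K-1}$, and continue down to coordinate 1. All evaluation points stay in $V$. At step $k$ we either set $y'_k=y'_{k+1}$, or differentiate and integrate over $y'_{k+1}<y'_k<y_k$. Let $I$ consist of $0$ and the steps of the second kind. Up to ties, the domain of that term is $V_I\cap C_0(w)$. This proves (S.1).

*Step 3: The structure.* For $u\in V_I$ and $j\in I$, let
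$$
\nu_{I,j}(dy\mid u)=(-1)^{|I|-1}\partial_{I\setminus\{j\}}q_j(dy\mid u).
$$
This measure is nonnegative by (2.4). By (2.5), its mass $f_I(u)$ does not depend on $j\in I$. Applying (S.1) to $P_j$ and summing over $j$ shows that the densities $f_I$ define a probability law on $V$.

Draw $u$ from this law. Given $u\in V_I$, draw $Y(j)$ independently from $\nu_{I,j}/f_I$ for $j\in I$. For $i\notin I$, set $Y(i)=Y(j)+\tau_i-\tau_j$, where $j=\min I$; in part (i), take $\tau=0$. These outcomes are integrable by Assumption 2.2.

To obtain $U$, add independent standard exponentials to the coordinates $u_i$ with $i\notin I$, and subtract the zeroth coordinate from all coordinates. Then $U$ has a density, and no choice at an interior $w$ changes. Make all draws independently of $Z$. By (S.1), this structure reproduces every $q_j$ on the interior of $V$.

If (2.6) holds, then $\int(y-\tau_j)\,\nu_{I,j}(dy\mid u)=(-1)^{|I|-1}\partial_{I\setminus\{j\}}R_j(u)$ does not depend on $j\in I$. Hence $Y(d)-Y(0)$ has mean $\tau_d$ given $u$ and the exponentials, and therefore also given $U$. ∎

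For the three-treatment results, use the coordinates $(p_1,p_2)$. Every symmetric $2\times2$ matrix can be written uniquely as
$$
S(s)=\begin{pmatrix}s_0+s_2&-s_0\\-s_0&s_0+s_1\end{pmatrix},\qquad\det S(s)=s_0s_1+s_1s_2+s_2s_0 .
$$

**Lemma S.1.** *Let $K=2$, let $\partial_kF=\nabla F\,S(s)e_k$ at $p^\circ$, and let $R_d=Q_d-\tau_d^\circ P_d$. Then*
$$
\partial_k=s_{k-1}L_{k-1}-s_{k+1}L_{k+1},\qquad-\partial_{d+1}P_d=s_{d-1},\qquad\partial_{d+1}R_d-\partial_dR_{d+1}=s\cdot\kappa .
$$

*Proof.* The directions of $L_0,L_1,L_2$ are $(1,-1)$, $(0,1)$ and $(-1,0)$. The first two identities follow by inspection. For the third, note that $L_dR_d=\kappa_d$ and $\sum_d\nabla R_d=0$ at $p^\circ$. Hence
$$
\partial_{d+1}R_d-\partial_dR_{d+1}=s_d\kappa_d+s_{d+1}\kappa_{d+1}-s_{d-1}L_{d-1}(R_d+R_{d+1})=s\cdot\kappa.\qquad∎
$$

**Proof of Theorem 2.1.**

*Part (i): Necessity.* Proposition 2.1 gives (2.3), so $\tau=\tau^\circ$. By (2.5), $(\nabla v)^{-1}=S(s)$ at $p^\circ$ for some $s\ne0$. By (2.4) and Lemma S.1, $s$ is nonnegative and satisfies (2.7). By (2.6), $s\cdot\kappa=0$. Normalizing $s$ gives (2.8).

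*Part (ii): Sharpness.* We construct an index satisfying (2.4)–(2.6).

*Step 1: The weights.* A convex combination that puts positive weight on a strict vector is strict. Since $\underline c<0<\overline c$, there is therefore a strict $s$ with $s\cdot\kappa=0$. Its entries are positive, so $S=S(s)$ is positive definite. The hypothesis also gives $\kappa\ne0$.

Form $R$ with the coefficients in (2.3), so that $R_0+R_1+R_2$ is constant. Let $A(p)$ be the Jacobian of $(R_1,R_2)$, and write $A=A(p^\circ)$. By Lemma S.1, $AS$ is symmetric, and the numbers $m_{jk}=-\partial_kR_j/s_{jk}$ satisfy $m_{jk}=m_{kj}$.

*Step 2: The equation for the index.* We seek $v=\nabla\eta$ with $\nabla^2\eta(p^\circ)=S^{-1}$. Then $\partial p/\partial v=(\nabla^2\eta)^{-1}$ is symmetric. The matrix $\partial R/\partial v=A(p)(\nabla^2\eta)^{-1}$ is symmetric exactly when $\nabla^2\eta\,A(p)$ is, that is, when
$$
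\mathcal L\eta:=A_{12}(p)\,\eta_{11}+\{A_{22}(p)-A_{11}(p)\}\,\eta_{12}-A_{21}(p)\,\eta_{22}=0. \tag{S.2}
$$
Because $\sum_dP_d$ and $\sum_dR_d$ are constant, symmetry for $j,k\in\{1,2\}$ implies symmetry for all $j,k\in\mathcal D$. Every such solution of (S.2) therefore gives (2.5) and (2.6) near $p^\circ$.

The discriminant of (S.2) at $p^\circ$ is the squared difference of the eigenvalues of $A$. The matrix $A$ is similar to the symmetric matrix $S^{-1/2}(AS)S^{-1/2}$. It is not a multiple of the identity, since that would give $\kappa=0$. Its eigenvalues are therefore real and distinct, and (S.2) is strictly hyperbolic near $p^\circ$.

We use the following classical result (Courant and Hilbert, 1962, Chapter V). A linear, strictly hyperbolic, second-order equation in two variables with smooth coefficients has a smooth local solution for any smooth Cauchy data on a noncharacteristic line.

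Take such a line through $p^\circ$, and write $h=p-p^\circ$. Suppose a polynomial $\varphi$ satisfies $\mathcal L\varphi=O(|h|^{r-1})$. Then the solution $\eta$ with the Cauchy data of $\varphi$ has the same derivatives as $\varphi$ at $p^\circ$ up to order $r$. This follows by applying the equation to $\eta-\varphi$ and using induction on the number of derivatives normal to the line.

Since $S^{-1}A$ is symmetric, we may take $\varphi=\frac12h^\top S^{-1}h$ and $r=2$. This gives a solution $\eta^0$ with Hessian $S^{-1}$ at $p^\circ$. It remains to obtain the inequalities in (2.4) with $|I|=2$.

*Step 3: A direction that raises every density.* Let $\bar m$ be the median of $m_{01},m_{12},m_{20}$. It lies between any two of these numbers. For each $d$ we can therefore choose weights $a_{dk}\ge0$, $k\ne d$, with
$$
\sum_{k\ne d}a_{dk}=1,\qquad\sum_{k\ne d}a_{dk}m_{dk}=\bar m .
$$
Put $\xi_d=-\sum_{k\ne d}a_{dk}Se_k/s_{dk}$. At $p^\circ$, since $s$ is strict and $s_{dk}\le1$,
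$$
\nabla P_d\,\xi_d=1,\qquad\nabla R_d\,\xi_d=\bar m,\qquad\nabla q_d\,\xi_d=\sum_{k\ne d}a_{dk}\frac{n_{dk}}{s_{dk}}\ge\epsilon q_d^\circ. \tag{S.3}
$$
The symmetric products $e_1e_2$, $e_2e_0$, $e_0e_1$ form a basis of the symmetric two-tensors on $\mathbb R^2$. Hence there is a unique symmetric bilinear map $W:\mathbb R^2\times\mathbb R^2\to\mathbb R^2$ with $W(e_{d+1},e_{d-1})=\xi_d$.

Consider a trilinear form $T$ on $\mathbb R^2$ that is symmetric in its first two arguments. It is fully symmetric if $T(e_{d+1},e_{d-1},e_d)$ does not depend on $d$. Indeed, substituting $e_0=-e_1-e_2$ turns these two equalities into $T_{122}=T_{221}$ and $T_{121}=T_{112}$.

By (S.3), $e_d\cdot\xi_d=1$ and $e_d\cdot A\xi_d=\bar m$ for all $d$. So both $c\cdot W(a,b)$ and $c\cdot AW(a,b)$ are fully symmetric in $(a,b,c)$. Writing $W_a$ for the matrix of $b\mapsto W(a,b)$, we conclude that $W_a$ and $AW_a$ are symmetric for every $a$.

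*Step 4: Realizing that direction by a solution.* With $a=S^{-1}h$, define the cubic $\varphi=-\frac16\,a\cdot W(a,a)$. Its Hessian is $-S^{-1}W_aS^{-1}$. Since $S^{-1}A=A^\top S^{-1}$, the matrix
$$
\nabla^2\varphi\,A=-S^{-1}(AW_a)^\top S^{-1}
$$
is symmetric. Thus $\varphi$ solves (S.2) with coefficients frozen at $p^\circ$, and $\mathcal L\varphi=O(|h|^2)$. Step 2 with $r=3$ gives a solution $\eta^1$ that agrees with $\varphi$ to third order at $p^\circ$.

Let $v^t=\nabla(\eta^0+t\eta^1)$. By linearity, $v^t$ satisfies (2.5) and (2.6) near $p^\circ$. Its Jacobian at $p^\circ$ is $S^{-1}$ for all $t$. By the inverse function theorem, the second derivative of its inverse at $v^t(p^\circ)$, in the directions $a$ and $b$, equals
$$
-S\,\nabla^2v^t(Sa,Sb)=-S\,\nabla^2v^0(Sa,Sb)+tW(a,b).
$$
Now apply the chain rule, Assumption 2.2 and (S.3). For the index $v^t$, at $p^\circ$,
$$
\partial_{d+1}\partial_{d-1}q_d=\big[\partial_{d+1}\partial_{d-1}q_d\big]_{t=0}+t\,\nabla q_d\,\xi_d\ \ge\ (t\epsilon-C)\,q_d^\circ,
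$$
where $C$ does not depend on $t$.

*Step 5: Conclusion.* Fix $t>C/\epsilon$. At $p^\circ$, every measure in (2.4) now has a density with respect to $q_j^\circ$ that is bounded away from zero. By Assumption 2.2, these densities are locally Lipschitz in $p$, uniformly in $y$. So (2.4) holds near $p^\circ$, and Proposition 2.1(ii) supplies the structure. ∎

**Proof of Corollary 2.1.** Membership in $\mathcal S$ follows as in part (i) above. With $R$ formed from $\tau^\circ$,
$$
\partial_jR_k-\partial_kR_j=s_{jk}(\Delta_{jk}-\tau_j^\circ+\tau_k^\circ),
$$
so Lemma S.1 gives (2.9). The sum of (2.9) over $d$ is $(\sum_ds_d\kappa_d)(\sum_d1/s_d)$, and (2.10) follows from the Cauchy–Schwarz inequality.

For the converse, take any strict $s$ and repeat Steps 3–5 with $a_{dk}=1/2$, using the quadratic and the cubic themselves as $\eta^0$ and $\eta^1$. The parts of the argument that give (2.4) and (2.5) use neither $R$ nor (S.2). Proposition 2.1(i) then applies. ∎

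**Proof of Theorem 2.2.** (i) Under $H_0$, (2.5) and (2.6) give smooth functions $\Gamma$ and $\Psi$ with $P=\nabla\Gamma(v)$ and $(R_1,\dots,R_K)=\nabla\Psi(v)$. As a function of $p$, the latter vector is $\nabla\Psi\circ(\nabla\Gamma)^{-1}$. Its derivatives of orders 1 to 5 are fixed rational functions of the derivatives of orders 2 to 6 of $\Gamma$ and $\Psi$. The denominators are powers of $\det\nabla^2\Gamma\neq0$.

Put $N=\binom{K+5}{5}$. There are $K(N-1)$ such functions. The number of variables is
$$
2\Big\{\binom{K+6}{6}-K-1\Big\}=\frac{K+6}{3}N-2K-2<K(N-1),
$$
where the inequality uses $K\ge3$. Rational functions that outnumber their variables are algebraically dependent. This gives $\Phi$.

(ii) Since $\Phi\ne0$, there are polynomials $r_1,\dots,r_K$ in $p$, vanishing at $p^\circ$, such that $\Phi$ evaluated at $R+tr$ is a nonzero polynomial in $t$. Put $r_0=-\sum_{d\ge1}r_d$. Since $q_d^\circ$ is not concentrated at a point, there is a bounded $h_d$ with $\int h_d\,dq_d^\circ=0$ and $\int yh_d\,dq_d^\circ=1$. Define
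$$
q_d^t(dy\mid z)=q_d(dy\mid z)+t\,r_d(P(z))\,h_d(y)\,q_d^\circ(dy).
$$
This leaves $P$ and $\mathbb E[Y\mid Z]$ unchanged, so (2.3) and (2.5) still hold. For small $t$, (2.4) holds near $z^\circ$ with the original index. Proposition 2.1(i) then gives a structure. The perturbation replaces $R$ by $R+tr$, so $\Phi\ne0$ for all small $t\ne0$, and part (i) rules out $H_0$. ∎

### S1.2 Proofs for Section 3

**Lemma S.2.** *(i) Suppose $\theta$ comes from a law satisfying Assumption 3.1. If $(B,(\tau^x))$ solves (3.1), it still does so when each $\tau^x$ is replaced by the local IV estimand of cell $x$.*

*(ii) If $\theta\notin\mathcal F$, then $\inf_{\theta'\in\mathcal F}\|\theta-\theta'\|>0$.*

*Proof.* Fix a cell and put $s_{jk}=-\partial_k^BP_j=s_{kj}\ge0$. The last equation in (3.1) involves $\tau$ only through $s_{jk}(\tau_j-\tau_k)$.

(i) Summing that equation over $j$ gives $\sum_j\partial_k^BR_j=0$. The same holds for $\tau^\circ$ by definition. Hence $u=\tau-\tau^\circ$ satisfies $\sum_ju_j\partial_k^BP_j=0$ for every $k$. Multiplying by $u_k$ and summing gives $\sum_{j<k}s_{jk}(u_j-u_k)^2=0$. So $s_{jk}(u_j-u_k)=0$ for all $j\ne k$, which proves the claim.

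(ii) Outcomes lie in $[-1,1]$, so any solution has $|\tau_j-\tau_k|\le2$ whenever $s_{jk}>0$. We may recenter $\tau$ on each connected component of the graph of positive weights, and thus assume $|\tau_d|\le2K$. We may also scale $B$ to have norm one.

Suppose $\theta_m\in\mathcal F$ and $\|\theta_m-\theta\|\to0$. Along a subsequence, the corresponding solutions converge to some $(B,\tau)$ with $B\ne0$. The equalities in (3.1) pass to the limit.

For the inequalities, note that the distribution functions of the nonnegative measures in (3.1) are nondecreasing and lie between zero and the total mass. The masses converge, and along a further subsequence the distribution functions converge almost everywhere. By right continuity, the limit measures are nonnegative. Hence $\theta\in\mathcal F$. ∎

**Proof of Theorem 3.1.** For $|h|\le1$, let $F(z)=\int h\,dq_d^x(\cdot\mid z)$. Then $\mathbb E\int h\,d\hat\theta_d^x=\delta^{-1}\mathbb E[\zeta F(z^\circ+\delta\zeta)]$. By Taylor's theorem, this is within $M\delta\,\mathbb E|\zeta|^3/2$ of $\nabla F(z^\circ)$. Also, $\hat\theta$ is an average of $n$ independent terms, each with squared norm at most $3|\zeta_i|^2/\delta^2$. Therefore
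$$
\|\mathbb E\hat\theta-\theta\|\le\frac{M\delta}{2}\mathbb E|\zeta|^3\sqrt{3G(K+1)},\qquad\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2\le\frac{3K}{n\delta^2}. \tag{S.4}
$$
Under $H_0$, Proposition 2.1 shows that $B=(\nabla v(z^\circ))^{-1}$ solves (3.1). Hence $T_n\le\|\hat\theta-\theta\|$, and validity follows from (S.4) and Markov's inequality.

(i) By (S.4), $\|\hat\theta-\theta\|\to0$ in probability. By Lemma S.2(ii), $T_n$ has a positive probability limit. The critical value tends to zero.

For the remaining parts, consider laws that are affine in $z$, equal the true law at $z^\circ$, and have bounded densities with respect to it. Use the index $v(z)=B^{-1}(z-z^\circ)$. Such a law is nonnegative near $z^\circ$, and its derivatives of order two or more vanish. Conditions (2.4)–(2.6) therefore reduce to the three parts of (3.1). When they hold, Proposition 2.1, applied in each cell, gives a structure on a fixed neighborhood of $z^\circ$. If its propensity scores have nonsingular Jacobian, this structure satisfies Assumption 3.1 for small $\delta$.

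We also use a standard bound. If two laws for one observation have chi-square divergence $\chi^2$, their $n$-fold products are within total variation distance $\frac12\{(1+\chi^2)^n-1\}^{1/2}$.

(ii) Write $u=z-z^\circ$ and $u_0=0$, and consider
$$
\tilde q_d^x(\cdot\mid z)=\Big\{1+\frac{(K+1)u_d-\sum_ku_k}{P_d^x(z^\circ)}\Big\}\,q_d^x(\cdot\mid z^\circ).
$$
For $B=I_K$, all its weights equal one. The mean outcome $\bar y_d^x$ given $D=d$ and $X=x$ does not depend on $z$, so (3.1) holds with $\tau_d^x=\bar y_d^x-\bar y_0^x$. Thus $\tilde q$ is generated by a structure satisfying $H_0$.

On the support of $Z$, both $q$ and $\tilde q$ have density $1+O(\delta)$ with respect to $q(\cdot\mid z^\circ)$, uniformly in $y$. So $\chi^2=O(\delta^2)$. If $n\delta^2\to0$, the rejection probabilities of any test under the two laws differ by $o(1)$.

(iii) Take instead $\tilde q(\cdot\mid z)=q(\cdot\mid z^\circ)+\theta\,(z-z^\circ)$. It has the same first derivatives as $q$, so by hypothesis it is generated by a structure satisfying $H_0$. By Assumption 2.2, the two densities differ by $O(\delta^2)$ uniformly, and so $\chi^2=O(\delta^4)$. The conclusion follows as in (ii). If $K=1$, the true $B=1/v'(z^\circ)$ and $\tau_1^x=\Delta_{10}^x$ solve (3.1).

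(iv) Use the same $\tilde q$ and the true $B=(\nabla v(z^\circ))^{-1}$. The first two parts of (3.1) hold, so Proposition 2.1(i) gives a structure. In each cell, its mean outcome and its propensity scores are affine in $z$, and the latter have nonsingular Jacobian. It therefore satisfies the affine restriction, and the bound in (iii) applies. ∎

**Proof of Proposition 3.1.** Use the true utilities as coordinates for the instrument. This only multiplies $B$ by a nonsingular matrix. Let $S_x$ and $A_x$ be the Jacobians of $(P_1^x,\dots,P_K^x)$ and $(R_1^x,\dots,R_K^x)$, where $R^x$ uses the local IV estimand. By Lemma S.2(i), any solution of (3.1) makes
$$
S_1B,\quad S_2B,\quad A_1B,\quad A_2B
$$
symmetric. This is a homogeneous linear system in $B$. Let $\Pi$ be the sum of the squared minors of order $K^2$ of its coefficient matrix. It is a polynomial in the symmetric matrices $S_1,S_2$ and the matrices $A_1,A_2$, and $\Pi\ne0$ forces $B=0$.

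The polynomial $\Pi$ is not identically zero. Taking $S_1=I_K$ and $S_2$ diagonal with distinct entries forces $B=\operatorname{diag}(b_1,\dots,b_K)$. Let $A_1$ have ones above the diagonal and zeros elsewhere. Symmetry of $A_1B$ gives $b_2=\dots=b_K=0$. Taking $A_2=A_1^\top$ then gives $b_1=0$, since $K\ge2$.

The map from the weights to $S_x$ is a linear bijection onto the symmetric matrices. For fixed positive weights, the map from the margin means to $A_x$ is linear. It is also onto. To see this, extend any $K\times K$ matrix to a matrix indexed by $\mathcal D$ with zero row and column sums, and choose $\mu_{jk}^x$ so that its off-diagonal entries are $-s_{jk}^x\mu_{jk}^x$. The local IV estimand is then zero, and $A_x$ is the given matrix.

Hence, for almost every choice of weights, $\Pi$ is a nonzero polynomial in the margin means. Fubini's theorem completes the proof. ∎
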